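\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Diag}{Diag}

\title{Guaranteed Training of Neural Networks with One Matrix Pencil:\\
A Short Proof of the Tensor-Method Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janzamin, Sedghi and Anandkumar stated a risk bound, with polynomial sample complexity, for training two-layer networks from a score-function tensor. We give a short proof of this bound, under fewer hypotheses, for a simpler estimator. The first-layer weights come from one matrix pencil, which we analyze by the intermediate value theorem. Least squares does the rest. The estimator has to change, because we show that the Fourier step of the original algorithm is inconsistent. For the logistic activation and linearly independent weights, we keep the width of the target, the stated sample complexity and polynomial running time. For a general Lipschitz activation, we keep either the first two, or polynomial time with a wider network and more samples. In that generality, keeping both the width and polynomial time is NP-hard.
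\end{abstract}

\section{Introduction}

Fitting a neural network to data is a non-convex problem, and it is hard in the worst case. \citet{JSA}, henceforth JSA, proposed to get around this by using the input density. Correlating the label with the third-order score function of the input gives a tensor whose rank-one components are the first-layer weights. Their algorithm NN-LIFT decomposes this tensor, finds the biases by a Fourier method, and finds the last layer by ridge regression. Their main result bounds its risk in the realizable setting (Theorem~3) and in the non-realizable setting (Theorem~5).

That proof follows the error through whitening, initialization, tensor power iteration, un-whitening, a Fourier integral and random-design ridge regression. The analyses of the power iteration and of ridge regression are imported from other papers. How much of this does a risk bound need? We show that two elementary arguments suffice, one for the directions of the neurons and one for everything else.

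\subsection{Summary of Results}

Let $d$ be the input dimension and $k$ the number of neurons. Let $V=\E\|M_3(x)M_3^\top(x)\|$, where $M_3$ is the matricized score function.

\begin{theorem}[Informal result]
Under the conditions of JSA, tensor decomposition followed by least squares returns a network with $k$ neurons and risk $O(\eps^2)$ from
\[
n=\tilde O\Bigl(\frac{k}{\eps^2}\cdot V\cdot\poly(\text{the parameters in their bound})\Bigr)
\]
samples. If the target is only within a small $L^2$ distance $\alpha$ of such a network, the risk is $O(\alpha^2+\eps^2)$.
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:nonreal}. They include overcomplete networks. They need no lower bound on the density, no second-order coefficients and no leverage condition. The one result imported into the proof of the statement above is a moment bound for sums of independent random matrices, which replaces the matrix Bernstein inequality in JSA.

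\paragraph{What differs from the original statement:}
Read as a claim about the output of NN-LIFT itself, the theorem of JSA is false already for one logistic neuron (Proposition~\ref{prop:false}). We therefore prove its guarantee for a different estimator. The running time depends on how the biases are chosen.
\begin{center}
\begin{tabular}{llll}
Activation & Output width & Samples & Time\\ \hline
Lipschitz & $k$ & as in JSA & exponential in $k$ only\\
logistic (undercomplete) & $k$ & as in JSA & polynomial\\
bounded, analytic in a strip & $O(k\log(1/\eps))$ & as in JSA & polynomial\\
Lipschitz & $O(k/\eps)$ & an extra $k/\eps^{3}$ term & polynomial
\end{tabular}
\end{center}
JSA assert width $k$, rate $\eps^{-2}$ and polynomial time together for all their Lipschitz activations. We do not prove that combination, and Proposition~\ref{prop:hard} shows that it would imply $\mathrm{RP}=\mathrm{NP}$. We make no claim about parallel time, or about the step activation that they discuss informally.

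\paragraph{Why the proof is short:}
The determinant of the noiseless pencil changes sign at $k$ separated places. Small noise preserves these sign changes, so no eigenvalue perturbation theory is needed. A risk bound also does not require identifying the biases. It is enough that the regression class contains one good network.

\subsection{Related works}

\paragraph{Tensor decomposition:}
Using two slices of a tensor is Jennrich's method \citep{Harshman,LRA}. \citet{BCMV} and \citet{GVX} prove its robustness through perturbation bounds for non-symmetric eigenproblems, with polynomial losses in the dimension. \citet{HK} analyze the random symmetric pencil to first order in the noise. \citet{KCL} remove the eigengap from the first-order error by contracting again along estimated inverse factors, and our last contraction uses that idea. What we add is a short non-asymptotic analysis, whose leading term involves neither $d$, nor $k$, nor the largest coefficient.

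\paragraph{Training networks with biases:}
The moment tensor is due to JSA and \citet{JSA14}. We know of no other proof of their risk bound. \citet{ATV} apply Jennrich's method to ReLU networks with Gaussian inputs. \citet{FVD} isolate single neurons with the dual basis, as we do in the logistic case, and \citet{FKMR} recover biases from derivatives. These two works query the network at chosen points. Least squares over discretized networks, and the type of oracle inequality we prove for it, go back to \citet{Barron94}. JSA themselves suggest a greedy grid search for the biases, without proof, in their Section~6.3.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or tensor, $s_j(\cdot)$ for singular values, and $\odot$ for the Khatri--Rao product. The matricization of $T\in\R^{d\times d\times d}$ is $\mat T\in\R^{d\times d^2}$, and $\|T\|\le\|\mat T\|$. Multilinear forms are defined by $u^{\otimes3}(X_1,X_2,X_3)=X_1^\top u\otimes X_2^\top u\otimes X_3^\top u$ and linearity. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms. Running times count arithmetic operations, matrix decompositions, and evaluations of the activation and the scores.

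\subsection{Problem formulation}

We observe i.i.d.\ pairs $(x_i,y_i)$, where $x$ has a known density $p$. Write $f(x)=\E[y|x]$ and $\eta=y-f(x)$. The risk of $\hat f$ is $\|\hat f-f\|_{L^2}^2=\E_x|\hat f(x)-f(x)|^2$. Consider the network
\begin{equation}\label{eq:net}
\tilde f(x)=b_2+\sum_{j\in[k]}a_2(j)\,\sigma(z_j),\qquad z_j=\ip{u_j,x}+b_1(j),\qquad \|u_j\|=1,\quad |b_1(j)|\le1,
\end{equation}
with weight matrix $A_1=[u_1\cdots u_k]$. In the \emph{realizable} setting $f=\tilde f$. In the \emph{non-realizable} setting $f$ is only close to $\tilde f$.

\section{The Algorithm}

\begin{algorithm}[h]
\caption{Pencil and least squares}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $R+1$ batches of $m$ samples, the score $\Sc_3$, a bound $B$, a finite set $\Gamma\subset[-1,1]$.
\FOR{each of the first $R$ batches}
\STATE Form $\hat T=\frac1m\sum_i y_i\,\Sc_3(x_i)$. Let $U\in\R^{d\times k}$ hold the top left singular vectors of $\mat\hat T$.
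\STATE Draw a standard Gaussian $G\in\R^{k\times2}$. For $e\in\R^2$ put $P(e)=\hat T(U,U,UGe)\in\R^{k\times k}$.
\STATE For each line $\R e_j$ on which $\det P$ vanishes, take $w_j\ne0$ with $P(e_j)w_j=0$.
\STATE Let $\hat u_j$ be the unit vector along $\hat T(I,Uw_j,Uw_j)$.
\ENDFOR
\RETURN the least squares fit to the last batch among the networks \eqref{eq:class} of all $R$ rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Score function}

The score of order $\ell$ is $\Sc_\ell=(-1)^\ell\nabla^{(\ell)}p/p$. We put $M_3=\mat\Sc_3$, $V=\E\|M_3(x)\|^2$ and $V_2=\E\|\Sc_2(x)\|^2$.

\subsection{Tensor decomposition}

Line 4 is a generalized eigenvalue problem for two $k\times k$ matrices. A round that fails to produce exactly $k$ unit vectors returns arbitrary ones.

For overcomplete networks we tensorize as JSA do. Fix $q\ge2$ and regard $\Sc_{3q}$ as a third-order tensor on $\R^{d^q}$. Run lines 2--5, reshape each output into a $d\times d^{q-1}$ matrix, and let $\hat u_j$ be its top left singular vector.

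\subsection{Regression}

Given sets $\Gamma_1,\dots,\Gamma_k\subset[-1,1]$ of $D$ biases each, we fit
\begin{equation}\label{eq:class}
c_0+\sum_{j\in[k]}\sum_{\beta\in\Gamma_j}c_{j\beta}\,\sigma(\ip{\hat u_j,x}+\beta),\qquad \|c\|_1\le(2+\log D)B .
\end{equation}
This is a convex quadratic program, and the network has width $W=kD$. In \emph{search mode}, the $\Gamma_j$ range over all singletons in $\Gamma$, which gives $|\Gamma|^k$ programs per round. In \emph{convex mode}, every $\Gamma_j$ equals $\Gamma$, which gives one program per round.

\section{Risk Bound in the Realizable Setting}

\paragraph{Conditions for Theorem~\ref{thm:main}:}
\begin{itemize}
\item \textbf{Input.} We have $\|x\|\le r$, $V<\infty$ and $p\in C^3(\R^d)$. The last condition only serves to discard boundary terms in Lemma~\ref{lem:moment}, so the boundary condition of JSA may replace it.
\item \textbf{Activation.} $\sigma$ is $L$-Lipschitz and $\sigma(-z)=1-\sigma(z)$. Thus $H:=1+L(r+1)$ bounds $|\sigma|$ on $[-r-1,r+1]$.
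\item \textbf{Non-degeneracy.} We have $s:=s_k(A_1)>0$ and $\lm:=\min_j|\lambda_j|>0$, where $\lambda_j=a_2(j)\,\E[\sigma'''(z_j)]$. Derivatives of $\sigma$ are distributional.
\item \textbf{Scale and noise.} We have $\|a_2\|_1+|b_2|\le B$, $|f|\le Y$, and $\E[e^{t\eta}|x]\le e^{t^2Y^2/2}$ for all $t$. Binary labels satisfy the last two bounds with $Y=1$.
\end{itemize}
In the overcomplete case, replace the order $3$ by $3q$ in these conditions, and $A_1$ by its $q$-th Khatri--Rao power.

\paragraph{Settings of the algorithm:}
Let $0<\eps\le BH$, $\eps_1=\eps/(BH)$ and $R=\lceil\log_2(2/\delta)\rceil$. Use one of the following.
\begin{enumerate}
\item[(a)] Search mode, with $\Gamma$ a grid of mesh $\eps_1$. Then $W=k$.
\item[(b)] Convex mode, with the same grid. Then $W=O(k/\eps_1)$.
\item[(c)] If $\sigma$ is bounded and analytic in a strip around $\R$: convex mode, with $\Gamma$ consisting of $D=O_\sigma(\log(2/\eps_1))$ Chebyshev points. Then $W=kD$.
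\end{enumerate}

\begin{theorem}[Realizable setting]\label{thm:main}
Under these conditions and settings,
\begin{equation}\label{eq:n}
n=\tilde O\left(\frac{Y^2V}{\lm^2}\Bigl(\frac{B^2H^2}{s^4\eps^2}+\frac{k^5BH}{s^6\eps}\Bigr)+\frac{W(Y+BH)^2}{\eps^2}\right)
\end{equation}
samples suffice for the output of Algorithm~\ref{alg:main} to satisfy $\E_x|\hat f(x)-\tilde f(x)|^2\le C\eps^2$ with probability at least $1-\delta$.
\end{theorem}

See Section~\ref{sec:sketch} and Appendix~\ref{app:main} for the proof.

\begin{remark}[Comparison with JSA]\label{rem:compare}
In settings (a) and (c), \eqref{eq:n} lies within their sample complexity. Indeed, we may take $B^2\le(k+1)\|(a_2,b_2)\|^2$, so the first term is linear in $kV/\eps^2$. Their polynomial absorbs the other two terms, because $k\le\|a_2\|^2/\min_j a_2(j)^2$ and $\lm\le BH\sqrt V$. The quantities $r$ and $\|a_2\|$ enter the complete form of their bound through their ridge regression lemmas.
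\end{remark}

For the logistic function, a formula can replace the search. The formula and the proof are in Appendix~\ref{app:logistic}.

\begin{theorem}[Width $k$ in polynomial time]\label{thm:logistic}
Suppose the conditions hold in the undercomplete case, with $p\in C^3(\R^d)$ and $\sigma(z)=1/(1+e^{-z})$. A polynomial-time algorithm returns, with probability at least $1-\delta$, a network of width $k$ and risk at most $C\eps^2$ from
\[
\tilde O\bigl(\eps^{-2}(V+V_2)\poly(k,Y,B,H,1/\lm,1/s)\bigr)
\]
samples.
\end{theorem}

This also lies within the bound of JSA, whose polynomial has $V_2/V$ among its arguments.

\section{Risk Bound in the Non-realizable Setting}

The accuracy we need in the tensor, relative to $\lm$, is
\[
\rho_0=\frac1{2000}\min\bigl\{s^2\eps_1,\ s^3\sqrt{\eps_1}/k^{5/2}\bigr\}.
\]

\paragraph{Conditions for Theorem~\ref{thm:nonreal}:}
The conditions and settings of Theorem~\ref{thm:main} hold for $f$ and for some network $\tilde f$ as in \eqref{eq:net}, and
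\[
\alpha:=\|f-\tilde f\|_{L^2}\le\frac{\lm\rho_0}{2\sqrt V}.
\]

\begin{theorem}[Non-realizable setting]\label{thm:nonreal}
With $n$ as in \eqref{eq:n}, Algorithm~\ref{alg:main} satisfies $\E_x|\hat f(x)-f(x)|^2\le C(\alpha^2+\eps^2)$ with probability at least $1-\delta$.
\end{theorem}

JSA place their hypotheses on the approximating network of \citet{Barron93}, with $\alpha=O(rC_f)(k^{-1/2}+\delta_1)$. Here $C_f$ is the first absolute Fourier moment of $f$, and $\delta_1$ is Barron's distance from $\sigma$ to the step function. For that network, Theorem~\ref{thm:nonreal} gives their bound
\[
\E_x|\hat f(x)-f(x)|^2\le O(r^2C_f^2)\,(k^{-1/2}+\delta_1)^2+O(\eps^2).
\]
Our condition on $\alpha$ becomes an upper bound on $C_f$ of the form in their Appendix~D. Its polynomial factor differs, and contains powers of $k$ as in Remark~\ref{rem:compare}.

\begin{remark}[Choice of norm]\label{rem:norm}
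Their bound on $C_f$ uses $\E\|\Sc_3\|^2$, which is at most $V$. They also assume $\tilde\lambda_{\min}:=\min_j|a_2(j)\E\sigma''(z_j)|>0$. Under that assumption we may compute $U$ from $\frac1m\sum_i y_i\Sc_2(x_i)$ instead. Theorem~\ref{thm:nonreal} then holds whenever
\[
\alpha\le\min\Bigl\{\frac{\lm\rho_0}{2\sqrt{\E\|\Sc_3\|^2}},\ \frac{\tilde\lambda_{\min}s^2}{8\sqrt{V_2}}\Bigr\},
\]
at the cost of $\tilde O(Y^2V_2/(\tilde\lambda_{\min}^2s^4))$ further samples.
\end{remark}

\section{Discussions and Extensions}

The next two results explain why the original statement had to be adjusted. The risk bounds do not depend on them. Both are proved in Appendix~\ref{app:limits}.

\subsection{The Fourier step is inconsistent}

Two hypotheses of JSA need an interpretation. We take their integral of $\tilde f$ over the support of $p$, since it diverges over $\R^d$. We enforce their bound $p\ge\psi$ by discarding samples, as they prescribe.

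\begin{proposition}\label{prop:false}
Let $d=2$ and $p\propto(1-\|x\|^2)_+^8$. Let the labels be binary with mean $\tilde f(x)=\sigma(x_1+1/4)$, where $\sigma$ is logistic. The conditions of Theorem~3 of JSA hold, but the risk of NN-LIFT is bounded below by a positive constant independent of $n$.
\end{proposition}

\subsection{Keeping the width is hard for general activations}

\begin{proposition}\label{prop:hard}
There are a fixed monotone $\sigma$ and realizable instances satisfying the conditions of Theorem~\ref{thm:main}, with $A_1=I_k$, with $L,r,B,Y$ constant and $V,1/\lm\le\poly(k)$, for which the following holds. Unless $\mathrm{RP}=\mathrm{NP}$, no algorithm running in time $\poly(k,1/\eps)$ returns, with probability $2/3$, a network of width $k$ with unit directions, outer weights at most $\poly(k)$, and risk at most $\eps^2$.
\end{proposition}

\section{Proof Sketch}\label{sec:sketch}

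The proof has three steps. First, the empirical tensor is close to $T:=\sum_j\lambda_ju_j^{\otimes3}$.

\begin{lemma}[Moments]\label{lem:moment}
We have $\E[\tilde f\,\Sc_3]=T$. With probability at least $7/8$,
\[
\|\mat(\hat T-T)\|\le\alpha\sqrt V+C\log(2d)\,Y\sqrt{V/m}.
\]
\end{lemma}

Second, the pencil recovers the directions. Without noise, $P(e)$ is singular exactly when $UGe$ is orthogonal to some $u_j$, and then $Uw_j$ is orthogonal to all the other $u_i$. Line 5 contracts with this vector twice, which squares its error.

\begin{lemma}[Pencil]\label{lem:pencil}
Suppose $\|\mat(\hat T-T)\|\le\rho\lm$ and $\tau:=640\,k^{5/2}\rho/s^3\le1/2$. With probability at least $3/4$ over $G$, lines 2--5 return $k$ vectors which, up to order and signs, satisfy
\[
\|\hat u_j-u_j\|\le3(\tau^2+4\rho/s^2).
\]
\end{lemma}

Third, once the directions are accurate, the class \eqref{eq:class} contains a network close to $\tilde f$. Least squares does about as well as that network.

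\begin{lemma}[Least squares]\label{lem:ls}
Let $\mathcal F$ be a union of $N$ classes $\{\ip{c,\Phi(\cdot)}:\|c\|_1\le B'\}$, where each $\Phi$ takes values in $[-H,H]^{W+1}$. Fix $g^*\in\mathcal F$ and $\eps\le K:=Y+B'H$. If
\[
m\ge C(K/\eps)^2\bigl(W\log(3K/\eps)+\log(N/\delta)\bigr),
\]
then with probability at least $1-\delta$ the least squares fit $\hat f\in\mathcal F$ to $m$ samples satisfies
\[
\|\hat f-f\|_{L^2}^2\le16\|g^*-f\|_{L^2}^2+66\eps^2 .
\]
\end{lemma}

\section{Conclusion}

The risk bound for score-function training follows from a sign change of a determinant and a Chernoff bound. Under its hypotheses, finding the directions is easy, while choosing one bias for each direction can be NP-hard. We leave open whether a wider network can reach the rate $\eps^{-2}$ in polynomial time for every Lipschitz activation.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:nonreal}}\label{app:main}

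\subsection{Tensor decomposition guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Three integrations by parts and the chain rule give
\[
\E[\tilde f\,\Sc_3]=-\int\tilde f\,\nabla^{(3)}p=\E[\nabla^{(3)}\tilde f]=T .
\]
By Cauchy--Schwarz, $\|\mat(\E\hat T-T)\|=\|\E[(f-\tilde f)M_3]\|\le\alpha\sqrt V$.

For a sum $Z$ of independent centered $d_1\times d_2$ matrices $X_i$, Theorem~I of \citet{Tropp} states that
\[
(\E\|Z\|^2)^{1/2}\le\sqrt{C_0v}+C_0\,(\E\max_i\|X_i\|^2)^{1/2},
\]
where $v=\max\{\|\E ZZ^\top\|,\|\E Z^\top Z\|\}$ and $C_0=4+8\lceil\log(d_1+d_2)\rceil$. Both $v$ and $\E\max_i\|X_i\|^2$ are at most $\sum_i\E\|X_i\|^2$. For $Z=\mat(\hat T-\E\hat T)$ this sum is at most $8Y^2V/m$, since $\E[y^2|x]\le2Y^2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
Write $E=\hat T-T$ and $Q=U^\top A_1$, and note that $s\le1$.

\emph{The projection keeps the rank.} We have $\mat T=A_1\Diag(\lambda)(A_1\odot A_1)^\top$. Also $s_k(A_1\odot A_1)\ge s$, because $\|A_1\Diag(z)A_1^\top\|_F\ge s\|z\|$. Hence
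\[
\lm s\,\|(I-UU^\top)A_1\|\le\|(I-UU^\top)\mat T\|\le s_{k+1}(\mat\hat T)+\|\mat E\|\le2\rho\lm .
\]
As $\rho\le s^2/4$, this gives $s_k(Q)\ge s/2$.

\emph{The pencil is nearly diagonal.} Put $g_j=G^\top U^\top u_j\in\R^2$. Then
\[
P(e)=Q\bigl(\Lambda(e)+F(e)\bigr)Q^\top,\qquad\Lambda(e)=\Diag(\lambda_j\ip{g_j,e}),\qquad F(e)=Q^{-1}E(U,U,UGe)Q^{-\top}.
\]
Let $\gamma=s/(40k^2)$. With probability at least $3/4$, every unit vector $e$ satisfies
\begin{equation}\label{eq:good}
\|F(e)\|\le\tau\gamma\lm,\qquad\text{and}\qquad|\ip{g_j,e}|\le\gamma\ \text{ for at most one }j .
\end{equation}
Indeed, the first bound holds when $\|G\|\le4\sqrt k$, which has probability at least $7/8$ by Markov's inequality. For the second, a QR factorization gives $[g_i\ g_j]=G'X$, with $G'$ a standard Gaussian $2\times2$ matrix and $s_2(X)\ge s/2$. Each row of $G'^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$, so $\Pr[s_2(G')\le t]\le3t$. Take $t=1/(12k^2)$ and sum over pairs. With probability at least $7/8$, all pairs have $s_2([g_i\ g_j])\ge s/(24k^2)>\sqrt2\gamma$. This gives the second bound, and also $\|g_j\|>\gamma$. (If $k=1$, the event $\|g_1\|>\gamma$ has probability at least $7/8$ directly.)

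\emph{There is one root for each neuron.} On the unit circle, the set $\{e:|\ip{g_j,e}|\le\gamma\}$ consists of two antipodal arcs. By \eqref{eq:good}, arcs for different $j$ are disjoint. Across such an arc only the $j$-th entry of $\Lambda$ changes sign, so $\det\Lambda$ has opposite signs at the two endpoints. At an endpoint, $s_k(\Lambda)\ge\gamma\lm>\|F\|$. Thus $\Lambda+tF$ is invertible for $0\le t\le1$, and $\det P$ has the sign of $\det\Lambda$ there. So $\det P$ has a root $e_j$ in the arc. Being a nonzero binary form of degree $k$, it vanishes only on the $k$ lines $\R e_j$.

\emph{Each root gives its direction.} Scale $w_j$ so that $z=Q^\top w_j$ is a unit vector. Then $\|w_j\|\le2/s$ and $\Lambda(e_j)z=-F(e_j)z$. By \eqref{eq:good}, $\sum_{i\ne j}\lambda_i^2z_i^2\le\tau^2\lm^2$. Therefore $z_j^2\ge3/4$ and $\sum_{i\ne j}|\lambda_i|z_i^2\le\tau^2\lm$. Since $T(I,Uw_j,Uw_j)=\sum_i\lambda_iz_i^2u_i$, we get
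\[
\bigl\|\hat T(I,Uw_j,Uw_j)-\lambda_jz_j^2u_j\bigr\|\le\lm(\tau^2+4\rho/s^2)<\tfrac34\lm\le|\lambda_j|z_j^2 .
\]
Divide by $|\lambda_j|z_j^2$ and normalize. Normalizing at most doubles the distance to the unit vector $\pm u_j$.
\end{proof}

\subsection{Regression guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Rescale so that $K=1$. For $g\in\mathcal F$ let $\phi=g-f$, so that $|\phi|\le1$. Let $Z_g=(y-g)^2-(y-f)^2=\phi^2-2\eta\phi$, with sample mean $\bar Z_g$. The noise condition gives
\[
\E[e^{-Z_g/4}|x]\le e^{-\phi^2/8}\le1-\phi^2/16,\qquad\E[e^{Z_g/4}|x]\le e^{3\phi^2/8}\le1+\phi^2/2 .
\]
By Chernoff's bound, each of the two inequalities
\begin{equation}\label{eq:chernoff}
\tfrac14\|g-f\|_{L^2}^2-\eps^2\le\bar Z_g\le2\|g-f\|_{L^2}^2+\eps^2
\end{equation}
fails with probability at most $e^{-m\eps^2/4}$. Since $\E e^{2|\eta|}\le2e^2$, the bound $\frac1m\sum_i|\eta_i|\le2$ fails with probability at most $e^{-m}$.

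Covering the $\ell_1$ ball gives an $\eps^2$-net of $\mathcal F$ in the supremum norm, of size at most $N(3/\eps^2)^{W+1}$. With probability at least $1-\delta$, the noise bound holds, and \eqref{eq:chernoff} holds on the net and at $g^*$. Let $g$ be the net point nearest to $\hat f$. Then $|Z_g-Z_{\hat f}|\le2\eps^2(1+|\eta|)$, so
\[
\tfrac14\|g-f\|_{L^2}^2-\eps^2\le\bar Z_g\le\bar Z_{\hat f}+6\eps^2\le\bar Z_{g^*}+6\eps^2\le2\|g^*-f\|_{L^2}^2+7\eps^2 .
\]
Finally, $\|\hat f-f\|_{L^2}^2\le2\|g-f\|_{L^2}^2+2\eps^2$.
\end{proof}

\subsection{Combining the bounds}

Theorem~\ref{thm:main} is the case $\alpha=0$ of Theorem~\ref{thm:nonreal}, which we now prove.

The first term of \eqref{eq:n} provides $m\ge C\log^2(2d)\,Y^2V/(\lm\rho_0)^2$. By Lemmas~\ref{lem:moment} and~\ref{lem:pencil} with $\rho=\rho_0$, each round has direction errors at most $\eps_1/3$ with probability at least $1/2$. So some round succeeds, except with probability $\delta/2$.

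In the overcomplete case, the same lemmas apply to the unit vectors $u_j^{\otimes q}$. The reshaped estimate $X$ is within $\eps_1/3$ of $\pm u_j(u_j^{\otimes(q-1)})^\top$. Hence $\|(I-\hat u_j\hat u_j^\top)u_j\|\le s_2(X)+\eps_1/3\le2\eps_1/3$. In both cases, $\hat u_j$ is within $\eps_1$ of $\pm u_j$.

Fix a successful round. Use $\sigma(z)=1-\sigma(-z)$ to rewrite $\tilde f$ so that all these signs are $+$. Its constant term is still at most $B$ in absolute value. Replacing each $u_j$ by $\hat u_j$ changes the function by at most $BLr\eps_1$.

In settings (a) and (b), round each bias to $\Gamma$, at a further cost of $BL\eps_1$. In setting (c), replace $b\mapsto\sigma(t+b)$ by its polynomial interpolant on $\Gamma$. If $|\sigma|\le M$ on $|\mathrm{Im}\,z|<h$, the interpolation error is at most $4M(1+h)^{1-D}/h$, and the interpolation weights have $\ell_1$ norm at most $1+\log D$ \citep[Theorems 8.2 and 15.2]{Trefethen}. We choose $D$ to make this error at most $\eps_1$.

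In each setting we have found $g^*$ of the form \eqref{eq:class} with $|g^*-\tilde f|\le BH\eps_1=\eps$ for $\|x\|\le r$. Thus $\|g^*-f\|_{L^2}\le\alpha+\eps$. Apply Lemma~\ref{lem:ls} to the independent last batch, with $N\le R|\Gamma|^k$ and failure probability $\delta/2$. The sample size it needs is the last term of \eqref{eq:n}. \qed

\medskip
For Remark~\ref{rem:norm}, note that only the first step of Lemma~\ref{lem:pencil} uses $\|\mat E\|$ rather than $\|E\|$. That step applies equally to $\E[\tilde f\Sc_2]=A_1\Diag(a_2(j)\E\sigma''(z_j))A_1^\top$, given an estimate within $\tilde\lambda_{\min}s^2/4$. The proof of Lemma~\ref{lem:moment} provides that estimate, and also gives $\|\E\hat T-T\|\le\alpha(\E\|\Sc_3\|^2)^{1/2}$.

\section{Proof of Theorem~\ref{thm:logistic}}\label{app:logistic}

Run lines 2--5 to a direction accuracy $\kappa\le\min\{\eps_1,s/(2\sqrt k)\}$, chosen below. In a successful round, align the signs as above, and let $f^*$ be $\tilde f$ with each $u_i$ replaced by $\hat u_i$. Write its $j$-th neuron as $c\,\sigma(z)$, where $z=t+b$ and $t=\ip{\hat u_j,x}$. Let $w$ be the shortest vector with $\ip{w,\hat u_i}=1_{\{i=j\}}$ for all $i$. Then $\|w\|\le2/s$, and $\partial_w$ annihilates the other neurons. Define
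\[
J_\pm(g)=\E\bigl[\sigma(\pm t)(\partial_wg\pm\partial_w^2g)\bigr]=\E[g\,\Psi_\pm],\qquad
\Psi_\pm=\frac{(-\partial_w\pm\partial_w^2)\bigl(\sigma(\pm t)p\bigr)}{p}.
\]
The functions $\Psi_\pm$ are computable from $\Sc_1$ and $\Sc_2$. Let $\hat J_\pm$ be the mean of $y\Psi_\pm$ on a fresh batch. Our estimate is $\hat b_j=\log(\hat J_-/\hat J_+)$, clipped to $[-1,1]$, and $0$ if undefined.

\emph{The formula is exact for $f^*$.} Since $\sigma'(z)\pm\sigma''(z)=2\sigma'(z)\sigma(\mp z)$ and $\sigma(z)/\sigma(-z)=e^z$,
\[
J_\pm(f^*)=2c\,\E[\sigma(\pm t)\sigma(\mp z)\sigma'(z)],\qquad J_-(f^*)=e^b\,J_+(f^*).
\]
We have $\sigma(\pm t)\ge\sigma(\pm z)/e$, $\sigma(z)\sigma(-z)=\sigma'(z)$ and $|\sigma'''|\le\sigma'$. Also $|c\,\E\sigma'''(z)|\ge\lm/2$, provided $CBH\kappa\le\lm$. Hence
\[
|J_\pm(f^*)|\ge\tfrac2e|c|\,\E[\sigma'(z)^2]\ge\tfrac2e|c|\,(\E\sigma'''(z))^2\ge\lm^2/(6B).
\]

\emph{The formula is stable.} The derivatives of $\sigma$ are Lipschitz, so $|J_\pm(\tilde f)-J_\pm(f^*)|\le CBH\kappa/s^2$. Next, $|\Psi_\pm|\le C(1+|\ip{\Sc_1,w}|+|\Sc_2(w,w)|)$. We use the inequality $\E\ip{\Sc_1,w}^4\le\frac94\E\,\Sc_2(w,w)^2$, which is of the type in \citet{LV}. To prove it, put $\bar p=p+\theta$, apply Cauchy--Schwarz to the identity
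\[
\int(\partial_wp)^4/\bar p^{\,3}=\frac32\int(\partial_wp)^2\,\partial_w^2p/\bar p^{\,2},
\]
and let $\theta\downarrow0$. It follows that $\E\Psi_\pm^2\le C(1+V_2)/s^4$. By Chebyshev's inequality, with probability at least $3/4$, all $k$ neurons satisfy
\[
|\hat J_\pm-J_\pm(f^*)|\le Cs^{-2}\bigl(BH\kappa+Y\sqrt{k(1+V_2)/m}\bigr).
\]
Choose $\kappa=\eps_1/\poly$ and $m$ as in the theorem, so that the right side is at most $\lm^2\eps_1/(24B)$. Then $|\hat b_j-b|\le\eps_1$.

Each round now succeeds with probability at least $3/8$. Double $R$, take $\Gamma_j=\{\hat b_j\}$, and finish with Lemma~\ref{lem:ls} as before. \qed

\section{Proofs for the Discussion}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The density is $C^3$, and $V$ and $V_2$ are finite. Since $\sigma'''<0$ on $[-5/4,5/4]$, we have $\E\sigma'''(x_1+1/4)<0$ and $\E\sigma''(x_1+1/4)<\E\sigma''(x_1)=0$. The remaining conditions are immediate.

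NN-LIFT sets $\hat b=(\angle v-\angle\Sigma(1/2))/\pi$. Here $\Sigma(1/2)=-\mathrm i\pi/\sinh(\pi/2)$ is the Fourier transform of $\sigma$ at $1/2$. The number $v$ is an average of terms $y_ie^{-\mathrm i\ip{\omega_i,x_i}}/p(x_i)$ with $\|\omega_i\|=1/2$. Every nonzero term has phase in $[-1/2,1/2]$, so $v$ does too, whenever its phase is defined. Thus $\hat b\in[1/3,2/3]$ for any data.

Suppose that networks $c\,\sigma(\ip{a,x}+\beta)+c_0$ with $\beta\in[1/3,2/3]$ converge to $\tilde f$. Pass to a subsequence along which $\beta$, $a/\|a\|$ and $\|a\|\in[0,\infty]$ converge. If $\|a\|\to0$, the limit is affine. If $\|a\|\to\infty$, it takes two values. Neither is true of $\tilde f$. So $\tilde f$ is itself such a network, on all of $\R^2$ by analyticity. Comparing ranges gives $(c,c_0)=(1,0)$ or $(-1,1)$. Hence $\beta=\pm1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
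We reduce from positive 1-in-3 SAT, which is NP-complete \citep{Schaefer}: given triples from $k$ Boolean variables, decide whether some assignment makes exactly one variable true in each triple.

\emph{The instance.} Let $\sigma$ rise from $0$ to $1$, with slope $1$ on $[-\frac34,-\frac14]\cup[\frac14,\frac34]$ and slope $0$ elsewhere. Encode true by $b_j=-3/4$ and false by $b_j=1/4$. Put
\[
f_b(x)=\frac1k\sum_j\bigl(\sigma(x_j+b_j)-\sigma(b_j)\bigr).
\]
For $|x_j|\le1/4$, the $j$-th summand is $(x_j)_+$ under either truth value. For $x_j\ge7/4$, it is $1$ if the variable is true and $1/2$ if it is false.

Let $\nu=1/(4\sqrt k)$. Let $\xi/\nu$ have i.i.d.\ coordinates with density proportional to $(1-t)^8(1+t)^9$ on $[-1,1]$. With probability $1/2$ let $x=\xi$. Otherwise let $x=\xi+2\cdot1_S$, for a uniformly random triple $S$ of the formula. The labels are Bernoulli with mean $f_b(x)$, for a satisfying $b$.

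The components of this mixture have disjoint supports, so its scores are distributed as those of $\xi$, and $V,V_2\le\poly(k)$. If $p_j$ is the density of $x_j$, then $\lambda_j=-p_j'(0)/k$, whose absolute value is bounded below. The further parameters of JSA are also polynomial. The second-order coefficients are $p_j(0)/k$, the neurons are independent on the component $x=\xi$, and $p\ge1$ outside a set of exponentially small probability.

We can generate samples without knowing $b$. Indeed, $kf_b=\sum_j(x_j)_+$ on the component $x=\xi$, and $kf_b=2+\sum_{j\notin S}(x_j)_+$ on the component of $S$.

\emph{Decoding.} Run the learner with $\eps=k^{-C'}$. Call a quantity \emph{small} if a large constant $C'$ brings it below any prescribed inverse polynomial. The output $\hat f$ has moment tensor $T'=\sum_j\lambda_j'\hat u_j^{\otimes3}$, and $\|\mat(T'-T)\|\le\eps\sqrt V$ is small. So $s_k(\mat T')\ge\lm/2$. The three factors in $\mat T'=\hat A\Diag(\lambda')(\hat A\odot\hat A)^\top$ have polynomial norms, so each has an inverse-polynomial $k$-th singular value. Apply Lemma~\ref{lem:pencil} to the input $T$, viewed both as itself and as a perturbation of $T'$. Both conclusions hold for some $G$. Hence, at small cost, we may take $\hat f=c_0+\sum_jc_j\sigma(x_j+\beta_j)$.

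On the component $x=\xi$ the coordinates are independent, so each $c_j\sigma(\xi_j+\beta_j)-(\xi_j)_+/k$ has small variance. Its Lipschitz constant is polynomial, so it has small oscillation on $[-\nu/2,\nu/2]$. This interval contains at most one kink of $\sigma(\cdot+\beta_j)$, and every kink has one flat side. The kink must therefore be near $0$ and flat on the left. Up to small errors, $c_j=1/k$ and $\beta_j\in\{-3/4,1/4\}$.

Round $\beta$ to an assignment $b'$. Then $\hat f-f_{b'}$ is uniformly small, its constant term being controlled by the component $x=\xi$. If $b'$ violated a triple, $f_{b'}$ would differ from $f_b$ by at least $1/(2k)$ on a set of probability at least $1/(2k^3)$. So $b'$ is satisfying. Since this can be checked, the problem is in $\mathrm{RP}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2021)]{ATV} P.~Awasthi, A.~Tang and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.
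\bibitem[Barron(1993)]{Barron93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem[Barron(1994)]{Barron94} A.~R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning} 14, 1994.
\bibitem[Bhaskara et~al.(2014)]{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.
\bibitem[Fornasier et~al.(2018)]{FVD} M.~Fornasier, J.~Vyb\'iral and I.~Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.
\bibitem[Fornasier et~al.(2022)]{FKMR} M.~Fornasier, T.~Klock, M.~Mondelli and M.~Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589.
\bibitem[Goyal et~al.(2014)]{GVX} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.
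\bibitem[Harshman(1970)]{Harshman} R.~A. Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics} 16, 1970.
\bibitem[He and Kressner(2024)]{HK} H.~He and D.~Kressner. A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. arXiv:2402.16557.
\bibitem[Janzamin et~al.(2014)]{JSA14} M.~Janzamin, H.~Sedghi and A.~Anandkumar. Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863.
\bibitem[Janzamin et~al.(2015)]{JSA} M.~Janzamin, H.~Sedghi and A.~Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
\bibitem[Kuleshov et~al.(2015)]{KCL} V.~Kuleshov, A.~T. Chaganty and P.~Liang. Tensor factorization via matrix factorization. \emph{AISTATS}, 2015.
\bibitem[Leurgans et~al.(1993)]{LRA} S.~Leurgans, R.~Ross and R.~Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
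\bibitem[Lions and Villani(1995)]{LV} P.-L. Lions and C.~Villani. R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris} 321, 1995.
\bibitem[Schaefer(1978)]{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\bibitem[Trefethen(2013)]{Trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Tropp(2015)]{Tropp} J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
\end{thebibliography}

\end{document}
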